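# Competing for Minimax Regret Consumers with Any Number of Firms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rational firms set possibly random prices for a homogeneous good. Consumers visit one firm per round and minimize maximum regret. Schlag (2004) finds equilibria of this market for two or three firms and discount factors up to about 0.62.

For any number of firms we determine exactly when his two shopping rules, and their versions with longer memory, attain minimax regret, and we derive the equilibrium prices. Every discount factor is covered once there are enough firms. With $n$ firms, a counting rule attains minimax regret up to a discount factor of about $1-2.15/n$, and variants of it sustain every price between marginal cost and the monopoly price. The order $1/n$ is the best possible for our formula for the value of minimax regret. For $n\le4$ we find the exact range of this formula.

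JEL Classification: D43, D81, D83, L13.

Keywords: minimax regret, price competition, multi-armed bandit.

## 1 Introduction

A basic question about any model of price competition is what happens when more firms enter. If consumers minimize maximum regret, the obstacle to answering it lies on the demand side. A shopping rule can be part of an equilibrium only if it exactly solves a minimax bandit problem with one arm for each firm.

We take up the model of Schlag (2004). His Propositions 1 and 2 describe equilibria for $n\in\{2,3\}$ firms when consumers use the *simple reinforcement rule* or the *two state confidence rule*. The discount factor $\delta$ is at most 0.41 or 0.49 for the first rule and at most 0.62 for the second. The case $n=2$ rests on Schlag (2003) and the case $n=3$ on signing derivatives of regret one variable at a time. He derives the firms' first order condition for all $n$ and remarks that both rules attain minimax regret when $\delta$ is small enough, but he has no bound for $n\ge4$. He also leaves open whether other rules sustain all prices between marginal cost $c$ and the monopoly price 1.

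Our main tool is a characterization of rules that visit the firms in rotation. It holds for all $n$ and reduces the search for the worst case to two inequalities, each involving a single price distribution. We use it to obtain three results.

First, we find necessary and sufficient conditions for a confidence rule with $k$ states to attain minimax regret, for all $n$ and $k$. For simple reinforcement ($k=1$) the condition is $1+\delta+\dots+\delta^{n-1}\le\sqrt n$. For $k=2$ the critical discount factor is 0.678 with three firms, 0.844 with ten and asymptotically $1-(2n)^{-2/3}$. With two firms it is 0.612, which slightly corrects the value 0.618 stated by Schlag (2004).

Second, a *counting rule* without parameters attains minimax regret up to a discount factor of about $1-2.15/n$. Below this bound every price in $[c,1]$ is an equilibrium price.

Third, in all these cases the value of minimax regret is
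$$V=1-\frac{1+\delta+\dots+\delta^{n-1}}{n},$$
and we show that no rule of any kind guarantees $V$ above an explicit discount factor of about $1-1.57/n$. For $n\le4$ this last bound is attained.

The rules have a long history. With two actions and binary payoffs the confidence rules are those of Robbins (1952, 1956), who studied their long run averages. The counting rule is the myopic rule of Feldman (1962) and Rodman (1978) for a Bayesian who knows that exactly one action is good. We borrow from Schlag (2003, 2004) the idea of randomizing linearly in payoffs and of testing a rule against the prior under which one action pays 1 and the others pay 0. Berry and Fristedt (1985) develop the minimax approach for two actions, while results for many actions such as Audibert and Bubeck (2009) determine regret up to a constant factor. Auster and Che (2025) also find a worst case with a single good option, in a search model where one inspection reveals an option's value.

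Section 2 describes the market, Section 3 derives the equilibria and Section 4 concludes. The appendix contains the statements and proofs on minimax regret.

## 2 The Market

There are $n\ge2$ firms with marginal cost $c\in(0,1)$. Each firm $i$ commits to a price distribution on $[0,1]$ with mean $\bar p_i$, from which its price is drawn independently in rounds $t=0,1,\dots$. It maximizes expected long run average profit.

In every round each of finitely many consumers visits one firm, sees only that firm's price $x$, buys one unit and receives the payoff $1-x$. A *rule* selects the next firm on the basis of her experience and private randomization. Round $t$ has weight $(1-\delta)\delta^t$, where $\delta\in(0,1)$. Her *regret* is $\max_i(1-\bar p_i)$ minus her expected discounted payoff. A rule *attains minimax regret* if it minimizes, among all rules, the supremum of regret over all profiles of price distributions.

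In a symmetric *equilibrium* all consumers use the same rule, this rule attains minimax regret, all firms use the same distribution, and no firm gains by choosing another one.

Our conditions on the discount factor involve the number
$$\eta=\frac{\sum_{j=0}^{n-2}(j+1)\delta^j}{\sum_{j=0}^{n-2}(n-1-j)\delta^j}.$$
It equals 1 for $n=2$ and $(1+2\delta)/(2+\delta)$ for $n=3$.

## 3 Equilibrium Analysis

In the following rules the consumer draws an order of the firms uniformly at random and goes through it cyclically. After paying $x$ she records a *success* with probability $1-x$ and a *failure* otherwise. On arrival at a firm her confidence is 1. Each failure lowers it by one, and at 0 she moves to the next firm. The rules differ in the effect of a success.

### 3.1 Confidence Rules

Under the *$k$ state confidence rule* a success sets confidence to $k$. The cases $k=1$ and $k=2$ are the two rules of Schlag (2004). Proposition 4 in the appendix shows that the rule attains minimax regret exactly when $\delta$ is at most a critical value $\delta_{n,k}$.

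Now consider the firms. By (6) below, a stay at firm $i$ lasts $\bar p_i^{\,-k}$ rounds on average. Long run market shares are proportional to these numbers when all expected prices are positive. A common expected price $\bar p\le c$ is not an equilibrium, as charging 1 does strictly better. If the rivals' expected price is $\bar p>c$, a firm with expected price $x$ earns
$$\frac{x-c}{1+(n-1)(x/\bar p)^k}$$
per consumer. For $x>0$ the derivative has the sign of $(\bar p/x)^k+(n-1)(1-k+kc/x)$. This is strictly decreasing in $x$ and equals $n-k(n-1)(1-c/\bar p)$ at $x=\bar p$. So $\bar p$ is a best response exactly when the latter number is zero, or is nonnegative and $\bar p=1$. Together with Proposition 4 this proves our main result.

**Proposition 1** *Let $n\ge2$ and $k\ge1$. Consumers using the $k$ state confidence rule and firms using a common distribution with mean $\bar p$ form an equilibrium if and only if $\delta\le\delta_{n,k}$ and*
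$$\bar p=\begin{cases}\min\left\{1,\dfrac{k(n-1)}{k(n-1)-n}\,c\right\}&\text{if }k(n-1)>n,\\[2mm] 1&\text{otherwise.}\end{cases}$$
*The critical values have the following properties.*

*(i) $\delta_{n,1}$ solves $1+\delta+\dots+\delta^{n-1}=\sqrt n$.*

*(ii) $\delta_{n,2}$ is the largest $\delta\in[\frac12,1)$ such that $\eta(\delta+\delta^2)\le1$ and $\eta+1-\delta+\delta^n\le2\sqrt{(1-\delta)(1+\eta)}$.*

*(iii) $\delta_{n,k}$ is nondecreasing in $n$ and at least $1-1/\sqrt n$. For fixed $k$ and $n\to\infty$ (with $0^0=1$),*
$$1-\delta_{n,k}\sim\left(\frac{(k-1)^{k-1}}{k^kn^k}\right)^{1/(k+1)}.$$

Thus all these equilibria exist as soon as $n\ge(1-\delta)^{-2}$. Entry alone does not remove the markup. For $k\ge2$ the price tends to $\min\{1,kc/(k-1)\}$ as $n$ grows, so it approaches marginal cost only if memory grows as well.

### 3.2 Counting

Under the *counting rule* a success raises confidence by one, without upper limit. Let $\delta_n^*$ be the unique solution of
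$$\eta(\delta+\delta^2)=1.$$
Proposition 5 shows that the counting rule attains minimax regret for $\delta\le\delta_n^*$. It also shows that for $\delta<\delta_n^*$ this remains true if the consumer changes to an arbitrary rule once she has reached a sufficiently late round and has recorded $n$ failures.

**Proposition 2** *Assume $\delta<\delta_n^*$, which holds in particular if $n(1-\delta)\ge3$. For every $p^*\in[c,1]$ there is an equilibrium in which all firms always charge $p^*$.*

**Proof.** At the change of rule, let the consumer draw a new random order. From then on she moves to the next firm exactly when the price she pays exceeds $p^*$. If all expected prices are positive, the change occurs almost surely. So each firm earns $(p^*-c)/n$ per consumer when all charge $p^*$.

A deviation to an expected price of at most $c$ earns at most zero. Consider any other deviation. If it puts positive probability on prices above $p^*$, every consumer eventually settles at a rival. If it does not, the firm's expected share is still $1/n$ and its expected price is at most $p^*$. ■

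### 3.3 Summary

Let $\bar\delta_n$ be the unique solution of
$$\eta\delta(2+\delta)+\delta^n=2.$$
The value of minimax regret equals $V$ for $\delta\le\delta_n^*$ and exceeds $V$ for $\delta>\bar\delta_n$. For $n\le4$ it equals $V$ if and only if $\delta\le\bar\delta_n$ (Propositions 5 to 7). With three firms this condition reduces to $\delta(1+\delta)^2\le2$. The table gives rounded values.

| $n$ | 2 | 3 | 4 | 10 | 100 | large $n$ |
|---|---|---|---|---|---|---|
| $\delta_{n,1}$ | 0.414 | 0.491 | 0.544 | 0.692 | 0.900 | $1-n^{-1/2}$ |
| $\delta_{n,2}$ | 0.612 | 0.678 | 0.721 | 0.844 | 0.967 | $1-(2n)^{-2/3}$ |
| $\delta_n^*$ | 0.618 | 0.678 | 0.721 | 0.844 | 0.979 | $1-2.149/n$ |
| $\bar\delta_n$ | 0.618 | 0.696 | 0.746 | 0.872 | 0.985 | $1-1.573/n$ |

That $\delta_{2,2}$ lies below the bound in Propositions 2 and 10 of Schlag (2004) can be checked with the formula for regret in his Section A.8. At $\delta=(\sqrt5-1)/2$ and expected payoffs $(0.9,0)$ it gives 0.1913, whereas $V\approx0.1910$.

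## 4 Conclusion

Adding firms makes it easier to find rules that attain minimax regret. With many firms, the consumer's worst case is that one firm gives the good away while all others charge the monopoly price. Simple rules that search quickly for this firm are then exactly optimal, even for patient consumers. Minimax regret by itself excludes no price in $[c,1]$, and the sharp predictions of Proposition 1 come from the choice of rule.

Two questions remain open. For $n\ge5$ we do not know where between $\delta_n^*$ and $\bar\delta_n$ the value $V$ ceases to be attainable. Nor do we determine the value of minimax regret above $\bar\delta_n$.

## A Choosing a Rule

### A.1 Minimax Regret

We now speak of actions instead of firms. A *decision problem* consists of payoff distributions $P_1,\dots,P_n$ on $[0,1]$. The mean of $P_i$ is $\pi_i$, and $p_i=1-\pi_i$. We drop the index when discussing a single distribution. Regret is denoted by $r$, and
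$$d=1-\delta,\qquad\rho=\delta^{n-1},\qquad A=1-V.$$

Suppose that a uniformly drawn action pays 1 and all others pay 0. Any rule chooses this action in round $t$ with probability at most $(t+1)/n$. Hence its maximum regret is at least
$$\frac dn\sum_{t=0}^{n-2}(n-1-t)\delta^t=V.$$
We say that a rule *guarantees $V$* if $r\le V$ in every decision problem. Such a rule attains minimax regret. It also does so when only deterministic payoffs are considered.

**Lemma 1** *(i) $\eta V=A-\rho$, and $\eta\le1/(nd-1)$ if $nd>1$. (ii) $\eta$ is nondecreasing in $\delta$ and nonincreasing in $n$. (iii) $A\le\eta\le1$ and $\delta^{n-2}\le\eta^2$.*

**Proof.** The numerator of $\eta$ is $n(A-\rho)/d$ and its denominator is $nV/d$. Together with $A\le1/(nd)$ this gives (i).

We have $\eta=(\bar\jmath+1)/(n-1-\bar\jmath)$, where $\bar\jmath$ is the mean of $j\in\{0,\dots,n-2\}$ under weights proportional to $\delta^j$. This mean is nondecreasing in $\delta$. The denominator of $\eta$ also equals $\sum_{j=0}^{n-2}(1+\dots+\delta^j)$, and the ratio $(j+1)\delta^j/(1+\dots+\delta^j)$ starts at 1 and decreases in $j$. So $\eta$ is at most 1 and nonincreasing in $n$.

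Finally, write the numerator as $\sum_{j=0}^{n-2}\delta^j(1+\dots+\delta^{n-2-j})$. Comparing it term by term with the original denominator gives $\eta\ge(1+\dots+\delta^{n-2})/(n-1)$. This average is at least $A$ and at least the geometric mean $\delta^{(n-2)/2}$. ■

### A.2 Rotation Rules

A *rotation rule* draws an order of the actions uniformly at random and runs through it repeatedly. One pass is a *tour*, and the time spent on one action within a tour is a *spell*. The length $T\in\{1,2,\dots,\infty\}$ of each spell is set by a fixed, possibly randomized, stopping rule that is applied afresh to the payoffs of that spell. We require $T=1$ if the action always pays 0 and $T=\infty$ if it always pays 1. The confidence rules and the counting rule are rotation rules.

For a payoff distribution $P$ let $\phi=\mathbb E\delta^T\in[0,\delta]$ and define
$$a(P)=p-\phi(\eta\pi+\rho),\qquad b(P)=\pi(1-\phi)-\eta(\delta-\phi).$$
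The inequality $a\ge0$ says that spells are not too short, and $b\ge0$ that they are not too long.

Fix a decision problem and label a best action as 1. Put $m=\pi_1-V$, $y=\phi_1$ and $\Phi=\prod_{i\ge2}\phi_i$. Whether a spell includes a given round is independent of the payoff in that round, so a spell yields the expected discounted payoff $\pi(1-\phi)$. The expected discounted excess of payoffs over $m$ in one tour is therefore
$$G=\mathbb E\sum_{i=1}^n(\pi_i-m)(1-\phi_i)\prod_{j\prec i}\phi_j,$$
where $j\prec i$ means that $j$ precedes $i$ and the expectation is over the order. Summing over tours gives
$$V-r=\frac{G}{1-y\Phi}.\tag{1}$$

**Lemma 2** *Let $\beta_i=\mathbb E\prod_{j\prec i}\phi_j$, so that $\beta_i\ge1/n$. Then*
$$G=Va(P_1)+\sum_{i\ge2}\beta_ib(P_i)+R,\tag{2}$$
*where*
$$R\ge\Big[\frac{p_1(1-y)}n+y(\eta-m)\Big](\rho-\Phi)\ge0.\tag{3}$$
*Moreover, $R=0$ if all actions $i\ge2$ always pay 0, or if $\pi_1=1$ and all actions $i\ge3$ always pay 0.*

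**Proof.** For $i\ge2$,
$$(\pi_i-m)(1-\phi_i)=b(P_i)+(\eta\delta-m)-(\eta-m)\phi_i.$$
Let $M_j$ be the expected product of $\phi_i$ over the first $j$ actions other than 1, with $M_0=1$. The position of action 1 is independent of the order of the others, and it precedes the $j$th of them with probability $j/n$. Hence $G=\Gamma+\sum_{i\ge2}\beta_ib(P_i)$, where
$$\Gamma=\frac{V(1-y)}n\sum_{j=0}^{n-1}M_j+\sum_{j=1}^{n-1}\Big(1-\frac{j(1-y)}n\Big)\big[(\eta\delta-m)M_{j-1}-(\eta-m)M_j\big].$$
If all actions $i\ge2$ always pay 0, then $M_j=\delta^j$ and $b(P_i)=0$. Computing $G$ directly and using Lemma 1(i), we find in this case
$$\Gamma=\pi_1A(1-y)-m(1-\rho y)=Va(P_1).$$
Thus in general (2) holds with
$$R=-\sum_{j=1}^{n-1}\alpha_j\delta^jL_j,\qquad L_j=1-M_j/\delta^j,\tag{4}$$
where $\alpha_j$ is the coefficient of $M_j$ in $\Gamma$:
$$\alpha_j=\frac{(1-y)(\pi_1-\eta)}n-\begin{cases}\eta d\big(1-\frac{(j+1)(1-y)}n\big)&\text{if }j\le n-2,\\ y(\eta-m)&\text{if }j=n-1.\end{cases}$$
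At $\pi_1=1$ and $y=0$ these coefficients are $\alpha_j^0=[1-\eta-\eta d(n-1-j)]/n$. Subtracting,
$$\alpha_j^0-\alpha_j=\frac{p_1(1-y)+y(1-\eta)}n+\begin{cases}y\eta d(j+1)/n&\text{if }j\le n-2,\\ y(\eta-m)&\text{if }j=n-1.\end{cases}$$
All terms on the right are nonnegative because $m\le A\le\eta\le1$. Also $L_j\ge0$ and $\delta^{n-1}L_{n-1}=\rho-\Phi$. So (3) follows once we show
$$\sum_{j=1}^{n-1}\alpha_j^0\delta^jL_j\le0.\tag{5}$$

Mark each action $i\ge2$ independently with probability $1-\phi_i/\delta$. Then $L_j$ is the probability that at least one of the first $j$ of these actions is marked. In random order the marks are exchangeable, so the probability $L_j-L_{j-1}$ that the first mark is at position $j$ is nonincreasing in $j$. Hence $L_j/j$ is nonincreasing.

Next, collecting powers of $\delta$ gives
$$\sum_{j=1}^{n-1}j\delta^{j-1}\big(1+d(n-1-j)\big)=\sum_{j=0}^{n-2}(n-1-j)\delta^j.$$
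By the definition of $\eta$ this means $\sum_jj\alpha_j^0\delta^j=0$. The $\alpha_j^0$ increase in $j$. If $l$ is the first index with $\alpha_l^0\ge0$, then the left side of (5) equals
$$\sum_jj\alpha_j^0\delta^j\Big(\frac{L_j}j-\frac{L_l}l\Big),$$
and no term of this sum is positive. This proves (5).

It remains to treat the second case with $R=0$. There $\alpha_j=\alpha_j^0$, and only action 2 can be marked, so $L_j/j$ is constant. ■

**Proposition 3** *For any $n\ge2$ and $\delta\in(0,1)$, a rotation rule guarantees $V$ if and only if $a(P)\ge0$ and $b(P)\ge0$ for every distribution $P$ on $[0,1]$.*

**Proof.** Sufficiency follows from (1) to (3). For necessity, Lemma 2 gives $G=Va(P)$ in the problem $(P,0,\dots,0)$ and $G=\beta_2b(P)$ in the problem $(1,P,0,\dots,0)$. ■

### A.3 Confidence Rules

Consider the $k$ state confidence rule. Let $\psi$ be the expected discount factor over the remainder of a spell when confidence is $k$. Then $\phi=\delta p+\delta\pi\psi$ and $\psi=(\delta p)^k+\delta\pi\psi\sum_{j=0}^{k-1}(\delta p)^j$. Solving,
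$$\phi=\frac{d\delta p+\delta^{k+1}\pi p^k}{d+\delta^{k+1}\pi p^k},\qquad\mathbb ET=\lim_{\delta\to1}\frac{1-\phi}d=p^{-k}.\tag{6}$$

**Proposition 4** *Let $w(p)=\eta(1-p)+\rho$. The $k$ state confidence rule attains minimax regret if and only if*
$$\eta(\delta+\dots+\delta^k)\le1\tag{7}$$
*and*
$$\delta^{k+1}(1-p)p^{k-1}\big(w(p)-p\big)\le d\big(1-\delta w(p)\big)\quad\text{for all }p\in(0,1].\tag{8}$$
*It then guarantees $V$. The two conditions hold together exactly for $\delta$ in an interval $(0,\delta_{n,k}]$, and $\delta_{n,k}$ has properties (i) to (iii) of Proposition 1.*

**Proof.** *Step 1. The rule guarantees $V$ if and only if (7) and (8) hold.* By (6), condition (8) is a rearrangement of $a\ge0$. For $b$, note that $\delta-\phi=d\sum_{t\ge1}\delta^t\Pr(T>t)$ is the expected weight of the rounds of a spell after the first. Each of these rounds comes at most $k$ rounds after a success in the same spell, and the successes have expected weight $\pi(1-\phi)$. Also, an initial success is followed by at least $k$ more rounds. Therefore
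$$\pi d\,(\delta+\dots+\delta^k)\le\delta-\phi\le\pi(1-\phi)(\delta+\dots+\delta^k).$$
The right inequality shows that (7) implies $b\ge0$. The left one gives the converse, since $1-\phi\to d$ as $\pi\to0$. Now apply Proposition 3.

*Step 2. If the rule attains minimax regret, then the value $v$ of minimax regret is $V$.* Identify problems with payoffs in $\{0,1\}$ with points of $[0,1]^n$. A rule for these problems extends to all problems, with the same maximum regret, by applying it to recorded successes and failures. So the minimax value on $[0,1]^n$ is also $v$.

The regret functions of rules form a convex set of continuous functions on $[0,1]^n$. This set is disjoint from the open convex set of continuous functions with maximum below $v$. Separating the two sets yields a prior $Q$ under which every rule has expected regret at least $v$. Hence the confidence rule has regret $v$ at $Q$-almost every problem, and it is optimal against $Q$ after every history of positive probability.

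Suppose that $\max_i\pi_i<1$ with positive probability. On this event every action is chosen infinitely often. By martingale convergence, the posterior means of each $\pi_i$ and of $\max_i\pi_i$ then converge to the true values. So the conditional regret from staying forever with an action of highest posterior mean tends to zero. The conditional regret from continuing with the confidence rule has limit superior at least $d(\max_i\pi_i-\min_i\pi_i)\ge dv>0$. This contradicts optimality, so $\max_i\pi_i=1$ almost surely.

If $k=1$, or if $Q$ is concentrated on $\{0,1\}^n$, then almost surely $a=0$ for a best action and $b\ge0$ for all actions. Lemma 2 gives $v\le V$.

Otherwise let $j\ge1$ be the least number such that, with positive probability, exactly $j$ means equal 1 and some mean lies in $(0,1)$. Then with positive probability the first $n-j-1$ actions fail at once and the next yields a success followed by a failure. After this history the $j$ untried actions almost surely have mean 1. As $k\ge2$, the rule nevertheless stays with an action whose mean is below 1. This again contradicts optimality.

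*Step 3. The critical values.* The numbers $\phi$, $\eta$ and $\rho$ are continuous and nondecreasing in $\delta$, and nonincreasing in $n$. So (7) and $a\ge0$ are closed conditions that remain true when $\delta$ falls or $n$ rises. They do not both hold near $\delta=1$, because $a\ge0$ and $\phi\ge\delta p$ imply $\delta(\eta+\rho)\le1$.

For $k=1$, (7) always holds and $\phi=\delta p/(1-\delta\pi)$. So $a\ge0$ for all $P$ if and only if $\delta(\eta+\rho)\le d$. Since $(\eta+\rho)V=A(1-\rho)$, this is $A(1-\delta^n)\le d$, that is, $nA^2\le1$. This proves (i).

For $k=2$ we have $\phi=\delta p(1-\delta\pi)/(1-\delta\pi-\delta^2\pi p)$. With $x=1-\delta\pi$, the condition $a\ge0$ becomes
$$(1+\eta)x+d/x\ge\eta+d+\delta^n\quad\text{for all }x\in(d,1].$$
If $\delta\ge\frac12$, the minimizer $\sqrt{d/(1+\eta)}$ of the left side lies in $[d,1]$, and the minimum is $2\sqrt{d(1+\eta)}$. At $\delta=\frac12$ this is at least $1+\eta$, so both conditions hold there. This proves (ii).

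Now let $nd^2\ge1$. Lemma 1(i) gives $\eta\delta/d\le\delta/(nd^2-d)\le1$, so (7) holds for all $k$. Also $1+\dots+\delta^{n-1}\le1/d\le\sqrt n$, so $a\ge0$ for $k=1$. As $\phi$ is nonincreasing in $k$, we have $a\ge0$ for all $k$. Hence $\delta_{n,k}\ge1-1/\sqrt n$.

Finally, let $d=\lambda n^{-k/(k+1)}$ with $\lambda>0$ fixed and $n\to\infty$. Then $\rho$ vanishes faster than any power of $1/n$ and $\eta\sim1/(nd)$, so (7) eventually holds. The right side of (8) is $d(1+o(1))$ uniformly in $p$. The left side is positive only for $p\le\eta+\rho$, and its supremum is asymptotic to
$$\sup_{p>0}p^{k-1}(\eta-p)=\eta^k(k-1)^{k-1}/k^k.$$
Divided by $d$, this tends to $(k-1)^{k-1}/(k^k\lambda^{k+1})$. So (8) eventually holds if this limit is below 1 and eventually fails if it is above 1. This proves (iii). ■

### A.4 The Counting Rule

For the counting rule we write $z$ instead of $\phi$. After an initial success, confidence has to fall by one level twice. Hence
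$$z=\delta p+\delta\pi z^2,\qquad\text{equivalently}\qquad\delta-z=\delta\pi(1-z^2).\tag{9}$$
Substitution gives
$$b(P)=\pi(1-z)\big[1-\eta\delta(1+z)\big],\qquad a(P)=\frac{zH}{\delta(1-z^2)},\tag{10}$$
where $H=1-\delta\eta+(\eta-\delta)z-\delta^n(1-z^2)$.

**Proposition 5** *(i) The counting rule guarantees $V$ if and only if $\delta\le\delta_n^*$. If $nd\ge3$, then $\delta<\delta_n^*$.*

*(ii) If $\delta<\delta_n^*$, there is a $t_0$ with the following property. A rule guarantees $V$ whenever it follows the counting rule until the first round $t\ge t_0$ before which at least $n$ failures have been recorded.*

**Proof.** (i) We have $z\le\delta$, and $z\to\delta$ as $\pi\to0$. So $b\ge0$ for all $P$ if and only if $\delta\le\delta_n^*$.

As $a$ is nonincreasing in $\delta$, it remains to show $H\ge0$ at $\delta=\delta_n^*$. There $\delta\eta=1/(1+\delta)$, and Lemma 1(iii) gives $\delta^n\le(1+\delta)^{-2}$. Let $u=\delta+\delta^2-1=1/\eta-1$, which lies in $[0,1]$. Then
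$$(1+\delta)^2H\ge u+(1+\delta)\Big(\frac1\delta-\delta-\delta^2\Big)z+z^2\ge u-2uz+z^2\ge(u-z)^2.$$
If $nd\ge3$, then $\eta\le\frac12$ by Lemma 1(i), so $\eta(\delta+\delta^2)<1$.

(ii) Since $T\ge1$, we have $\mathbb E\delta^T\le(\delta/\delta_n^*)\,\mathbb E(\delta_n^*)^T$. With part (i) and the monotonicity of $\eta$ and $\rho$ this yields $a(P)\ge(1-\delta/\delta_n^*)p$. By (10), $b(P)\ge d[1-\eta(\delta+\delta^2)]\pi$. So by (1) to (3) there is a $\gamma>0$ such that in every problem the counting rule satisfies
$$r\le V-\gamma\xi,\qquad\xi=p_1+\sum_{i\ge2}\pi_i.$$
As long as action 1 yields only successes and the others only failures, at most $n-1$ failures occur. The probability that the counting rule has been abandoned by round $t$ is therefore at most $t\xi$, and it is zero for $t<t_0$. So regret rises by at most $\xi d\sum_{t\ge t_0}t\delta^t$, which is at most $\gamma\xi$ for large $t_0$. ■

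### A.5 A Bound for All Rules

**Proposition 6** *If $\delta>\bar\delta_n$, the value of minimax regret exceeds $V$. As $n\to\infty$, $n(1-\delta_n^*)\to2.149\ldots$ and $n(1-\bar\delta_n)\to1.57\ldots$.*

**Proof.** Fix $\varepsilon\in(0,\frac12)$. Consider the prior under which payoffs lie in $\{0,1\}$, a uniformly drawn action has mean $1-\varepsilon$, and the others have mean $\varepsilon$. The counting rule is optimal against this prior. This is the optimality of myopic play in the setting of Feldman (1962) and Rodman (1978), and we recall a short argument.

Let $s_i$ be the number of successes minus failures of action $i$ so far, and let $\ell=(1-\varepsilon)/\varepsilon$. Let $\mathbb E_0$ refer to the problem in which all means are $\varepsilon$. Relative to that problem, the likelihood of a history when $i$ is best is $\ell^{s_i}$. So the probability that the action $i(t)$ chosen in round $t$ is best equals $\frac1n\mathbb E_0\,\ell^{s_{i(t)}}$. Minimizing expected regret thus means maximizing $\mathbb E_0\sum_t\delta^t\ell^{s_{i(t)}}$.

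Under $\mathbb E_0$ the $s_i$ are independent Markov chains that move only when chosen. Each has finite expected discounted reward, because $\ell^{s_i}$ is a martingale. In such a problem it is optimal always to choose a chain of highest index, the index being the supremum over positive stopping times of expected discounted reward divided by expected discounted time (Gittins and Jones, 1974; Varaiya et al., 1985). Here the index of state $s$ is a positive constant times $\ell^s$. The counting rule always chooses an action with maximal $s_i$, since each completed spell lowers $s_i$ by exactly one. So it is optimal.

By symmetry, the value of minimax regret is thus at least the regret of the counting rule at $(1-\varepsilon,\varepsilon,\dots,\varepsilon)$. We expand (2) at this point. Up to terms of order $\varepsilon^2$,
$$a(P_1)=\varepsilon(1-\delta\eta-\delta^n),\qquad b(P_i)=\varepsilon d\big[1-\eta\delta(1+\delta)\big]\quad(i\ge2).$$
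Also $d\sum_{i\ge2}\beta_i=V+O(\varepsilon)$, because at $\varepsilon=0$ this sum is the expected weight of the rounds before action 1 is reached. In (4) we have $\alpha_j=\alpha_j^0+O(\varepsilon)$, $L_1=O(\varepsilon)$ and $L_j=jL_1+O(\varepsilon^2)$. Since $\sum_jj\alpha_j^0\delta^j=0$, this gives $R=O(\varepsilon^2)$. Hence
$$G=\varepsilon V\big[2-\delta^n-\eta\delta(2+\delta)\big]+O(\varepsilon^2).$$
If $\delta>\bar\delta_n$, this is negative for small $\varepsilon$, and (1) gives $r>V$.

For the limits put $\delta=1-\theta/n$. Then $\eta$ tends to
$$h(\theta)=\frac{\int_0^1te^{-\theta t}\,dt}{\int_0^1(1-t)e^{-\theta t}\,dt},$$
which decreases strictly from 1 to 0. The two limits are the solutions of $2h(\theta)=1$ and $3h(\theta)+e^{-\theta}=2$. ■

### A.6 The Postponing Rule

For $\delta>\delta_n^*$ the counting rule stays too long after a single success. We correct this by postponing part of the spell. Let $\mu=\delta+\delta^2-1/\eta$, which is positive in this range.

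The *postponing rule* makes a tour as the counting rule does, with one exception. If a spell opens with a success followed by a failure, it is interrupted at that point with probability $\mu/\delta^2$. After the tour the interrupted spells are completed, in the same order and without further interruption. Then the next tour begins.

**Proposition 7** *For $n\in\{2,3,4\}$ the value of minimax regret equals $V$ if and only if $\delta\le\bar\delta_n$. For $n\in\{3,4\}$ and $\delta_n^*<\delta\le\bar\delta_n$ the postponing rule guarantees $V$.*

**Proof.** As $\delta_2^*=\bar\delta_2$, Propositions 5 and 6 leave only the second statement to prove. The numbers $\eta$, $\mu$ and $A$ increase in $\delta$. Evaluating them and the equations for $\delta_n^*$ and $\bar\delta_n$ at the endpoints below gives:

- for $n=3$: $\ \frac23<\delta<0.7$, $\ \eta\ge0.875$, $\ \mu\le0.065$, $\ A\le0.73$;
- for $n=4$: $\ 0.72<\delta<0.75$, $\ \eta\ge0.8$, $\ \mu\le0.104$, $\ A\le0.684$.

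In both cases $\delta\le\eta$ and
$$\mu\Big(1+\frac1\eta\Big)\le\delta^2(1-\delta^2),\qquad\mu\Big(1+\frac\mu\delta\Big)\le\frac1n,\qquad A\Big(1+\frac\mu\delta\Big)\le\eta.\tag{11}$$
In particular $\mu<\delta^2$, so the rule is well defined. The assumption $\delta\le\bar\delta_n$ can be written as
$$\delta(\eta+\rho)+\eta\mu\le1.\tag{12}$$

*The tour.* Without the completions, a tour is that of a rotation rule with $\phi=z+\tau$, where $\tau=\mu\pi p(1-z)$. Its $b(P)$ is the expression in (10) plus $(\eta-\pi)\tau$. By (9) this equals
$$\pi^2(1-z)\big[\eta\delta^2(1-z^2)-\mu(\eta+p)\big],$$
which is nonnegative by (11). So $G\ge Va(P_1)+R$.

We need two bounds on $\tau$. First, $1-\phi=(1-z)(1-\mu\pi p)\ge\pi(1-z)$. Second, $\delta-\phi=\pi(1-z)[\delta+\delta z-\mu p]\ge\delta\pi(1-z)$, because $z\ge\delta p$. Hence
$$\tau\le\mu p(1-\phi),\qquad\tau\le\frac\mu\delta(\delta-\phi).\tag{13}$$

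*The completions.* They add the expected discounted excess
$$G'=\mathbb E\sum_i(\pi_i-m)\tau_i\prod_{j\prec i}z_j\prod_{j\succ i}\phi_j,$$
and $V-r=(G+G')/(1-\prod_iz_i)$. We may assume $m>0$, since otherwise $r\le\pi_1\le V$. Let $S=\sum_{i\ge2}\tau_i\prod_{j\ne1,i}\phi_j$. Then $\prod_{j\ge2}z_j\ge\Phi-S$, and so
$$G'\ge V\tau_1(\Phi-S)-myS.$$
Expanding $\rho=\prod_{i\ge2}(\phi_i+(\delta-\phi_i))$ and using (13) gives $S\le\frac\mu\delta(\rho-\Phi)$. Therefore
$$G'\ge V\rho\tau_1-\Big[\tau_1\Big(1+\frac\mu\delta\Big)+ym\frac\mu\delta\Big](\rho-\Phi).$$
By (11), (13) and $m\le A$, the square bracket is at most $p_1(1-y)/n+y(\eta-m)$. So (3) gives $G'\ge V\rho\tau_1-R$.

*The sum.* Dropping the index 1, we have shown
$$G+G'\ge V\big[a(P)+\rho\tau\big]=V\big[p-z(\eta\pi+\rho)-\eta\pi\tau\big].$$
By the gambler's ruin formula a counting spell ends with probability $\min\{1,p/\pi\}$, so $\pi z\le\delta p\le\eta p$. With (9) and (12) this gives
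$$\delta(\eta+\rho)p-z(\eta\pi+\rho)=z\big[\eta p-\delta(\eta+\rho)\pi z\big]\ge0.$$
Since also $\pi\tau\le\mu p$, we conclude from (12) that
$$G+G'\ge Vp\big[1-\delta(\eta+\rho)-\eta\mu\big]\ge0.\qquad■$$
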